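\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathsf K}
\newcommand{\Occ}{\mathsf O}
\newcommand{\Stwo}{\mathbb S^2}
\newcommand{\Htwo}{\mathbb H^2}
\newcommand{\Btwo}{\mathbb B^2}
\newcommand{\errA}{\mathcal E_A}
\newcommand{\errB}{\mathcal E_B}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{McKean--Vlasov Systems with Jumps and a Control-Shifted Interface:
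A Short Proof of the Yosida Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Yosida rate of Kayembe, Mabela,
Kabengele, and Bosonga for a forward--backward McKean--Vlasov system with jumps
and a discontinuous monotone source. For the asymmetric loss-aversion
prototype, the Yosida approximation is given by a projection onto a box, and
the regularization error is read off an identity. A single contraction, acting
on the values of the generator, solves the backward equation and transfers this
error to its solution. It rests on orthogonality in $L^2$ and needs no It\^o
formula. A single pathwise inequality bounds both moments of the time spent
near the interface. The proof uses only second moments, and at no extra cost it
gives the improved exponents known from related work.
\end{abstract}

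\section*{Introduction}

Let $T>0$ and let $\Pcal$ be a nonempty set of models, each carrying a
continuous martingale $B$ and a compensated Poisson measure $\widetilde N$.
Given a control $\alpha$, the forward state solves, under each $P\in\Pcal$,
\begin{align}
X_t={}&\xi+\int_0^t b(s,X_{s-},\mu_{s-},\alpha_s)\,ds
+\int_0^t\sigma(s,X_{s-},\mu_{s-},\alpha_s)\,dB_s\nonumber\\
&+\int_0^t\!\int_E\beta(s,X_{s-},\mu_{s-},\alpha_s,e)\,\widetilde N(ds,de),
\label{eq:FWD}
\end{align}
where $\mu_t=\Lcal(X_t)$ and $\mu_{t-}=\Lcal(X_{t-})$ are laws under $P$. The
state then feeds the backward equation
\begin{align}
Y_t={}&g(X_T,\mu_T)
+\int_t^T f(s,X_{s-},\mu_{s-},Y_s,Z_s,U_s,\Lcal(Y_s),\alpha_s)\,ds\nonumber\\
&+\K_T-\K_t-\int_t^TZ_s\,dB_s-\int_t^T\!\int_EU_s(e)\,\widetilde N(ds,de).
\label{eq:BWD}
\end{align}
The process $\K$ comes from the operator
\[
A(x,\mu,a)=\partial\phi(x+h(a))+c(\mu),\qquad \phi\text{ convex}.
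\]
Write $A^0$ for its element of minimal norm and $A^\lambda$, $\lambda>0$, for
its Yosida approximation. For $\lambda\ge0$, put
\begin{equation}
\Gamma^\lambda_t=A^\lambda(X_{t-},\mu_{t-},\alpha_t),\qquad
\K^\lambda_t=\int_0^t\langle\varrho,\Gamma_s^\lambda\rangle\,ds,
\label{eq:K}
\end{equation}
with $\varrho\in\R^d$ fixed, and let $(Y^\lambda,Z^\lambda,U^\lambda)$ solve
\eqref{eq:BWD} with $\K=\K^\lambda$. In the notation of Section~1, the source
error and the backward error are
\begin{align*}
\errA(\lambda)&=\sup_{P}\E^P\int_0^T|\Gamma^\lambda_t-\Gamma^0_t|^2dt,\\
\errB(\lambda)&=\sup_{P}\E^P\Bigl[\sup_{t\le T}|Y_t^\lambda-Y_t^0|^2
+\sup_{t\le T}|\K_t^\lambda-\K_t^0|^2\\
&\hspace{25mm}+\int_0^T\bigl(|Z_t^\lambda-Z_t^0|_{a_t^P}^2
+\|U_t^\lambda-U_t^0\|_\Pi^2\bigr)dt\Bigr].
\end{align*}
For the asymmetric loss-aversion (ALA) prototype, $A^0$ jumps across the
hyperplanes $x_k=-h_k(a)$. The time spent within distance $r$ of them is
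\[
\Occ(r)=\int_0^T\one_{\{\rho(X_{t-},\alpha_t)\le r\}}dt,\qquad
\rho(x,a)=\min_{1\le k\le d}|x_k+h_k(a)|.
\]

The main result of Kayembe, Mabela, Kabengele, and Bosonga
\cite[Proposition~4.14 and Theorem~4.11]{Source} concerns this prototype. If
$\sup_P\E^P\Occ(r)\le Cr^\theta$ and $\Gamma^0$ has a uniformly bounded moment
of order $2+\delta$, then
\begin{equation}
\errA(\lambda)+\errB(\lambda)\le C\lambda^\gamma,\qquad
\gamma=\min\Bigl\{2,\frac{\theta\delta}{2+\delta+\theta}\Bigr\},
\qquad 0<\lambda\le1.
\label{eq:target}
\end{equation}
Moreover, the occupation bound holds with $\theta=1$ for an absolutely
continuous control and a diffusion that is nondegenerate across the interface.
Our purpose is to simplify the proof of this result.

Three earlier arguments are closest to ours. First, the proof in \cite{Source}
truncates both the distance to the interface and the size of $A^0$, applies
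H\"older's inequality, and optimizes the width of the layer. It treats the
forward equation by two nested fixed points. It treats the backward equation by
four It\^o computations, for contraction, uniqueness, boundedness, and
stability.

Second, Kayembe, Ntumba, Mabela, and Bosonga \cite[Proposition~7.5]{Chaos}
consider a fixed interface and a different interaction term. By following the
sign of each coordinate of the resolvent, they confine the singular error to a
layer of deterministic width $O(\lambda)$. This gives $\lambda^2+\lambda^\theta$
without the extra moment. They also gain from integrating the error before
squaring it, under a second-moment occupation condition.

Third, the authors of \cite{Source} prove such a second-moment bound for a
moving interface in \cite[Theorem~4.4]{Fuzzy}. With a stability lemma for the
integrated source \cite[Lemma~3.6]{Fuzzy}, they obtain a squared backward error
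of order $\lambda^2$, and they show by an example that it is sharp. Their
setting is wider in several respects, but their shift is $C^1$, whereas that of
\cite{Source} is only Lipschitz.

The layer of width $O(\lambda)$, the use of the integrated source, and the
resulting exponents are therefore due to \cite{Chaos,Fuzzy}. Both papers keep
the general plan of \cite{Source}: resolvent theory for monotone operators,
construction of the solution, and then a separate stability estimate. The proof
below shortens this plan as follows.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item No resolvent has to be estimated. The error $A^\lambda-A^0$ is given by
the identity \eqref{eq:identity}, which uses only the projection onto a box. The
same identity gives a converse to the rate (Remark~\ref{rem:converse}).
\item No separate stability analysis is needed. Existence, uniqueness, the
uniform bound, and the transfer of the error all follow from one contraction.
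Its constant comes from Pythagoras' theorem and an ordinary integration by
parts.
\item It\^o's formula is used once, in a pathwise inequality that bounds both
moments of $\Occ(r)$ for every Lipschitz shift.
\end{enumerate}
There is no truncation or optimization in the proof of the rate. Nor does it use
a fixed point on law flows, a stopping time, or the inequalities of Gronwall and
Burkholder--Davis--Gundy. The outcome, Theorem~\ref{thm:main}, is
\[
\errA(\lambda)+\errB(\lambda)\le C\lambda^{\min\{2,\theta\}},
\]
with no moment of order $2+\delta$. This contains \eqref{eq:target}, because
$\gamma\le\min\{2,\theta\}$.

The individual tools are classical. The projection formula is a form of soft
thresholding; see Moreau \cite{Moreau} and Combettes and Pesquet \cite{CP}.
Taking the finite-variation part of a BSDE as the unknown is the viewpoint of
Liang, Lyons, and Qian \cite{LLQ}. Weighted estimates without It\^o's formula
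appear in El Karoui and Huang \cite{EH} and in Papapantoleon, Possama\"i, and
Saplaouras \cite{PPS}. The occupation argument is a smoothed Tanaka formula, and
we keep the test function of \cite{Source}.

As in \cite{Source}, the coupling is one-way and everything is done model by
model. We also recover the well-posedness and strong convergence theorems for a
general $\phi$ \cite[Theorems~2.8 and~4.5]{Source}. The results of \cite{Source}
on higher moments, perturbed coefficients, and weak graph limits are not needed
here and are not reproved. Section~1 fixes the setting and computes
$A^\lambda$. Sections~2 and~3 treat well-posedness and stability, Section~4
proves the rate, and Section~5 concludes.

\section{Brownian--Poisson Setting}

\subsection{Models and function spaces}

Let $\Pi$ be a L\'evy measure on $E=\R^{r_E}\setminus\{0\}$, and let
$\|\cdot\|_\Pi$ be the norm of $L^2(\Pi)$. Each $P\in\Pcal$ comes with a
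filtration $(\mathcal F_t)_{t\le T}$ satisfying the usual conditions. Relative
to it, $\widetilde N$ is a compensated Poisson measure of intensity
$\Pi(de)dt$, and $B$ is a continuous $\R^m$-valued martingale with
$d\langle B\rangle_t=a_t^Pdt$. We assume $\underline a\le a^P\le\overline a$
for two fixed positive-definite matrices, and write
$|z|_{a_t^P}^2=za_t^Pz^\top$.

We usually fix $P$ and omit it from the notation. Constants denoted by $C$
depend neither on $P$ nor on $\lambda$ or $r$.

Let $\Stwo$ be the Banach space of adapted c\`adl\`ag processes with
$\|V\|_{\Stwo}^2=\E\sup_{t\le T}|V_t|^2<\infty$, and let $\Htwo$ be the space of
progressive processes in $L^2(dt\otimes P)$. Let $\Btwo$ be the space of triples
$\Theta=(Y,Z,U)$, with $Y\in\Stwo$ scalar and $Z,U$ predictable, such that
\[
\|\Theta\|_{\Btwo}^2=\|Y\|_{\Stwo}^2
+\E\int_0^T\bigl(|Z_t|_{a_t^P}^2+\|U_t\|_\Pi^2\bigr)dt<\infty.
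\]
The martingale
$M^{Z,U}_t=\int_0^tZ_s\,dB_s+\int_0^t\int_EU_s(e)\widetilde N(ds,de)$ obeys the
isometry
\begin{equation}
\E|M_T^{Z,U}-M_t^{Z,U}|^2
=\E\int_t^T\bigl(|Z_s|_{a_s^P}^2+\|U_s\|_\Pi^2\bigr)ds.
\label{eq:iso}
\end{equation}
Following \cite{Source}, we assume the representation property: every
square-integrable martingale $M$ equals $M_0+M^{Z,U}$ for such a pair $(Z,U)$.
The pair is unique by \eqref{eq:iso}.

Three elementary facts will be used. First, \eqref{eq:iso} and the inequalities
of Doob and Cauchy--Schwarz give, for $G\in\Htwo$,
\begin{equation}
\E\sup_{s\le t}\Bigl|\int_0^sG_u\,du+M_s^{Z,U}\Bigr|^2
\le C\,\E\int_0^t\bigl(|G_s|^2+|Z_s|^2+\|U_s\|_\Pi^2\bigr)ds.
\label{eq:doob}
\end{equation}
Second, the Wasserstein distance on the space $\Pcal_2$ of laws with finite
second moment satisfies
\begin{equation}
W_2^2(\Lcal(\eta),\Lcal(\eta'))\le\E|\eta-\eta'|^2.
\label{eq:coupling}
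\end{equation}
For $V\in\Stwo$, the flows $t\mapsto\Lcal(V_t)$ and $t\mapsto\Lcal(V_{t-})$ are
thus right- and left-continuous respectively, and hence Borel. Third, a
$\frac12$-contraction $\Psi$ of a Banach space has a unique fixed point $u_*$,
and
\begin{equation}
\|u-u_*\|\le2\|u-\Psi(u)\|\qquad\text{for every }u,
\label{eq:banach}
\end{equation}
because $\|u-u_*\|\le\|u-\Psi(u)\|+\frac12\|u-u_*\|$.

\subsection{The operator and its regularization}

Controls take values in a closed subset $D$ of a Euclidean space, with
$0\in D$. The map $h:D\to\R^d$ is Lipschitz, the map $c:\Pcal_2(\R^d)\to\R^d$ is
Lipschitz with $|c|\le C_c$, and $\phi:\R^d\to\R$ is convex. For $\lambda>0$,
the Yosida approximation $A^\lambda(x,\mu,a)$ is the vector $v$ such that
\begin{equation}
v\in A(x-\lambda v,\mu,a).
\label{eq:yosida}
\end{equation}
Monotonicity of $\partial\phi$ allows at most one such vector.

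\paragraph{The ALA prototype.}
Let $\alpha_A>0$, $\kappa_->\kappa_+>0$, and
\[
\phi(s)=\frac{\alpha_A}{2}|s|^2
+\sum_{k=1}^d\max\{\kappa_+s_k,-\kappa_-s_k\}.
\]
Introduce the box $Q(\mu)=c(\mu)+[-\kappa_-,\kappa_+]^d$, which lies in
$[-\ell,\ell]^d$ for $\ell=\kappa_-+C_c$. With $s=x+h(a)$,
\begin{equation}
A(x,\mu,a)=\alpha_As+\argmax_{p\in Q(\mu)}\langle p,s\rangle.
\label{eq:face}
\end{equation}
Thus $A^0=\alpha_As+p^0$, where $p_k^0$ is the right endpoint of the $k$th side
of $Q(\mu)$ if $s_k>0$, its left endpoint if $s_k<0$, and its point nearest to
zero if $s_k=0$.

\begin{proposition}[Exact regularization error --- ALA prototype]
\label{prop:identity}
Let $\lambda>0$, $s=x+h(a)$, and $p^\lambda=\proj_{Q(\mu)}(s/\lambda)$. At the
point $(x,\mu,a)$,
\begin{equation}
A^\lambda=\frac{\alpha_As+p^\lambda}{1+\alpha_A\lambda},\qquad
A^\lambda-A^0=\frac{p^\lambda-p^0-\alpha_A\lambda A^0}{1+\alpha_A\lambda}.
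\label{eq:identity}
\end{equation}
In particular,
\begin{equation}
|A^\lambda-A^0|\le\alpha_A\lambda|A^0|
+2\ell\sqrt d\,\one_{\{\rho(x,a)\le\ell\lambda\}}.
\label{eq:pointwise}
\end{equation}
\end{proposition}

\begin{proof}
Put $y=(s-\lambda p^\lambda)/(1+\alpha_A\lambda)$ and $v=\alpha_Ay+p^\lambda$,
so that $y=s-\lambda v$. The projection satisfies
$\langle p-p^\lambda,s/\lambda-p^\lambda\rangle\le0$ for $p\in Q(\mu)$. In other
words, $p^\lambda$ maximizes $\langle\cdot,y\rangle$ on $Q(\mu)$. By
\eqref{eq:face}, $v$ solves \eqref{eq:yosida}, which is the first formula.
Subtracting $A^0=\alpha_As+p^0$ gives the second. If $\rho(x,a)>\ell\lambda$,
every coordinate of $s/\lambda$ lies outside $[-\ell,\ell]$, so
$p^\lambda=p^0$. In all cases,
$|p^\lambda-p^0|\le\operatorname{diam}Q(\mu)\le2\ell\sqrt d$.
\end{proof}

These formulas show that, for the prototype, $A^0$ and $A^\lambda$ are Borel and
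bounded by $C(1+|x|+|a|)$.

\subsection{Coefficients and controls}

The next three assumptions are in force throughout. They are implied by
Assumptions~1.5--1.7 of \cite{Source} and the admissibility of the control
required there.

\begin{hypothesis}[Forward coefficients]\label{HF}
The coefficients $b,\sigma,\beta$ are measurable. As maps into $\R^d$,
$\R^{d\times m}$, and $L^2(\Pi;\R^d)$, they are Lipschitz in $(x,\mu,a)$ and
bounded at $(0,\delta_0,0)$, uniformly in $t$.
\end{hypothesis}

\begin{hypothesis}[Backward coefficients]\label{HB}
The real functions $f(t,x,\mu,y,z,u,\eta,a)$ and $g(x,\mu)$ are Borel. They are
Lipschitz in all variables other than $t$, uniformly in $t$, with $W_2$ used for
$\mu,\eta$ and $\|\cdot\|_\Pi$ for $u$. The function
$f(\cdot,0,\delta_0,0,0,0,\delta_0,0)$ is bounded.
\end{hypothesis}

\begin{hypothesis}[Data and selection]\label{HD}
The variable $\xi$ is $\mathcal F_0$-measurable, $\alpha$ is predictable and
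$D$-valued, and $\sup_P\E^P[|\xi|^2+\int_0^T|\alpha_t|^2dt]<\infty$. The
selection $A^0$ is Borel and $|A^0(x,\mu,a)|\le C(1+|x|+|a|)$.
\end{hypothesis}

\section{Well-Posedness under Each Model}

\subsection{The forward equation}

\begin{theorem}[Forward well-posedness]\label{thm:F}
Equation \eqref{eq:FWD} has a unique solution $X\in\Stwo$, and
$\|X\|_{\Stwo}\le C$.
\end{theorem}

\begin{proof}
For $X\in\Stwo$, let $\Phi(X)$ be the right side of \eqref{eq:FWD}, computed
with the laws of $X$ itself. By \eqref{eq:doob}, \eqref{eq:coupling}, and
Assumptions~\ref{HF} and~\ref{HD}, we have $\|\Phi(0)\|_{\Stwo}\le C$ and
\[
\E\sup_{s\le t}|\Phi(X)_s-\Phi(X')_s|^2
\le C_1\int_0^t\E\sup_{u\le s}|X_u-X_u'|^2ds,
\]
with $C_1>0$ independent of $P$. So $\Phi$ is a $\frac12$-contraction of
$\Stwo$ for the equivalent norm
$(\sup_{t\le T}e^{-4C_1t}\,\E\sup_{s\le t}|X_s|^2)^{1/2}$. The bound is
\eqref{eq:banach} with $u=0$.
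\end{proof}

\subsection{The backward equation}

We start with the equation that has no generator. Write
$(IG)_t=\int_0^tG_s\,ds$, so that $\|IG\|_{\Stwo}\le\sqrt T\,\|G\|_{\Htwo}$. For
$\nu\ge1$, $G\in\Htwo$, and $\Theta\in\Btwo$, set
\[
\|G\|_\nu^2=\E\int_0^Te^{\nu t}|G_t|^2dt,\qquad
\|\Theta\|_\nu^2=\E\int_0^Te^{\nu t}
\bigl(|Y_t|^2+|Z_t|_{a_t^P}^2+\|U_t\|_\Pi^2\bigr)dt.
\]

\begin{lemma}[The linear equation]\label{lem:linear}
For $\zeta\in L^2(\mathcal F_T)$ and $V\in\Stwo$, the equation
\begin{equation}
Y_t+\bigl(M_T^{Z,U}-M_t^{Z,U}\bigr)=\zeta+V_T-V_t,\qquad 0\le t\le T,
\label{eq:linear}
\end{equation}
has a unique solution $\Lambda(\zeta,V)\in\Btwo$. The map $\Lambda$ is linear,
and for $G\in\Htwo$ and $\nu\ge1$,
\begin{align}
\|\Lambda(\zeta,V)\|_{\Btwo}&\le C\bigl(\|\zeta\|_{L^2}+\|V\|_{\Stwo}\bigr),
\label{eq:bounded}\\
\|\Lambda(0,IG)\|_\nu&\le2\nu^{-1/2}\|G\|_\nu.
\label{eq:small}
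\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:linear} says that $Y+V$ is the martingale
$\E[\zeta+V_T\mid\mathcal F_t]$ and that $(Z,U)$ represents it. This gives
existence, uniqueness, and linearity. Doob's inequality and \eqref{eq:iso} give
\eqref{eq:bounded}.

Now take $\zeta=0$ and $V=IG$, and put $R_t=\int_t^TG_s\,ds$. The two terms on
the left of \eqref{eq:linear} are orthogonal in $L^2(P)$, so
\[
\E|Y_t|^2+\E\int_t^T\bigl(|Z_s|_{a_s^P}^2+\|U_s\|_\Pi^2\bigr)ds=\E R_t^2.
\]
Integrate over $[0,T]$ against $w(dt)=\delta_0(dt)+\nu e^{\nu t}dt$. Since
$w([0,s])=e^{\nu s}$ and $\nu\ge1$, we get
$\|\Lambda(0,IG)\|_\nu^2\le\E\int R^2dw$. On each path, $R_T=0$, and an
integration by parts gives
\[
\int R^2dw=2\int_0^Te^{\nu t}R_tG_t\,dt
\le\frac12\int R^2dw+\frac2\nu\int_0^Te^{\nu t}G_t^2\,dt.
\]
Hence $\E\int R^2dw\le4\nu^{-1}\|G\|_\nu^2$.
\end{proof}

From now on, $X$ is the solution of \eqref{eq:FWD}, and
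\[
\zeta=g(X_T,\mu_T),\qquad
F(\Theta)_t=f(t,X_{t-},\mu_{t-},Y_t,Z_t,U_t,\Lcal(Y_t),\alpha_t).
\]
Theorem~\ref{thm:F} and linear growth give
\begin{equation}
\|\zeta\|_{L^2}+\|F(0)\|_{\Htwo}+\|\Gamma^0\|_{\Htwo}\le C.
\label{eq:data}
\end{equation}
By Assumption~\ref{HB}, \eqref{eq:coupling}, and $a^P\ge\underline a$, the map
$F:\Btwo\to\Htwo$ satisfies
\begin{equation}
\|F(\Theta)-F(\Theta')\|_\nu\le L\|\Theta-\Theta'\|_\nu,
\label{eq:Flip}
\end{equation}
with $L$ independent of $\nu$ and $P$. We fix $\nu=\max\{1,16L^2\}$. Then
$\|\cdot\|_\nu$ is an equivalent norm on $\Htwo$, and
$\|\Theta\|_\nu\le C\|\Theta\|_{\Btwo}$.

\begin{theorem}[Backward well-posedness]\label{thm:B}
For every $\K\in\Stwo$, equation \eqref{eq:BWD} has a unique solution
$\Theta(\K)\in\Btwo$, and $\|\Theta(\K)\|_{\Btwo}\le C(1+\|\K\|_{\Stwo})$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:BWD} reads $\Theta=\Lambda(\zeta,\K+IF(\Theta))$. Through
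$G=F(\Theta)$ and $\Theta=\Lambda(\zeta,\K+IG)$, its solutions correspond
bijectively to the fixed points in $\Htwo$ of
\[
\Psi_\K(G)=F\bigl(\Lambda(\zeta,\K+IG)\bigr).
\]
By \eqref{eq:Flip}, linearity, and \eqref{eq:small},
\[
\|\Psi_\K(G)-\Psi_\K(G')\|_\nu\le L\|\Lambda(0,I(G-G'))\|_\nu
\le\tfrac12\|G-G'\|_\nu.
\]
So there is exactly one fixed point $G$. By \eqref{eq:banach},
\eqref{eq:Flip}, \eqref{eq:bounded}, and \eqref{eq:data}, it satisfies
$\|G\|_\nu\le2\|\Psi_\K(0)\|_\nu\le C(1+\|\K\|_{\Stwo})$. The bound on
$\Theta(\K)$ follows from \eqref{eq:bounded}.
\end{proof}

Since $\|\K^0\|_{\Stwo}\le C$ by \eqref{eq:data}, the system with source $A^0$
has a unique solution, bounded uniformly in $P$.

\section{Stability under Perturbations of the Source}

The source is a parameter of the contraction $\Psi_\K$, so its influence is
already measured by \eqref{eq:banach}.

\begin{theorem}[Lipschitz dependence on the cumulative source]\label{thm:stab}
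For $\K,\bar\K\in\Stwo$,
\[
\|\Theta(\K)-\Theta(\bar\K)\|_{\Btwo}\le C\|\K-\bar\K\|_{\Stwo}.
\]
\end{theorem}

\begin{proof}
Let $G$ and $\bar G$ be the two fixed points. Apply \eqref{eq:banach} to
$\Psi_\K$ at $u=\bar G=\Psi_{\bar\K}(\bar G)$:
\[
\|G-\bar G\|_\nu\le2\|\Psi_\K(\bar G)-\Psi_{\bar\K}(\bar G)\|_\nu
\le2L\|\Lambda(0,\K-\bar\K)\|_\nu\le C\|\K-\bar\K\|_{\Stwo}.
\]
Now apply \eqref{eq:bounded} to
$\Theta(\K)-\Theta(\bar\K)=\Lambda(0,\K-\bar\K+I(G-\bar G))$.
\end{proof}

Whenever $\Gamma^\lambda\in\Htwo$ under each model, as is the case for the
prototype, Theorem~\ref{thm:stab} and \eqref{eq:K} give
\begin{equation}
\errB(\lambda)
\le C\sup_P\E^P\Bigl(\int_0^T|\Gamma_t^\lambda-\Gamma_t^0|\,dt\Bigr)^2
\le C\,\errA(\lambda).
\label{eq:transfer}
\end{equation}

\section{Yosida Convergence and Rates}

We first record qualitative convergence for a general $\phi$; Section~4.1 does
not depend on it. We use the following facts
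\cite[Example~2.3.4 and Propositions~2.2 and~2.6]{Brezis}. The subdifferential
$\mathcal A$ of a finite convex function on $\R^d$ is maximal monotone. Its
Yosida approximation $\mathcal A^\lambda$ is defined everywhere and
$\lambda^{-1}$-Lipschitz, with $|\mathcal A^\lambda|\le|\mathcal A^0|$ and
$\mathcal A^\lambda\to\mathcal A^0$ pointwise as $\lambda\downarrow0$.

These facts apply to $\partial\phi$ and to $A(\cdot,\mu,a)$. By
\eqref{eq:yosida},
\[
A^\lambda(x,\mu,a)=c(\mu)+(\partial\phi)^\lambda\bigl(x+h(a)-\lambda c(\mu)\bigr),
\]
which is jointly continuous. Hence $\Gamma^\lambda$ is predictable,
$|\Gamma^\lambda|\le|\Gamma^0|$, and \eqref{eq:transfer} holds.

\begin{hypothesis}[Uniformity over the models]\label{HY}
For some $\delta>0$, $\sup_P\E^P\int_0^T|\Gamma_t^0|^{2+\delta}dt<\infty$. For
each $\varepsilon>0$,
$\sup_P(dt\otimes P)(|\Gamma^\lambda-\Gamma^0|>\varepsilon)\to0$ as
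$\lambda\downarrow0$.
\end{hypothesis}

\begin{theorem}[Strong convergence]\label{thm:conv}
If $\Pcal$ is a single model, or if Assumption~\ref{HY} holds, then
$\errA(\lambda)+\errB(\lambda)\to0$ as $\lambda\downarrow0$.
\end{theorem}

\begin{proof}
By \eqref{eq:transfer}, it is enough to treat $\errA$. Let
$\Delta=|\Gamma^\lambda-\Gamma^0|\le2|\Gamma^0|$. For a single model, dominated
convergence applies. Under Assumption~\ref{HY}, integrate
\[
\Delta^2\le\varepsilon^2+n^2\one_{\{\Delta>\varepsilon\}}
+n^{-\delta}(2|\Gamma^0|)^{2+\delta}
\]
and take the supremum over $P$. Let $\lambda\downarrow0$, and then
$\varepsilon\downarrow0$ and $n\to\infty$.
\end{proof}

\subsection{Occupation of the Interface and the Rate}

We return to the ALA prototype. The first assumption below is
\cite[Assumption~4.7]{Source} without its moment condition. The second combines
\cite[Assumptions~4.9 and~4.10]{Source}.

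\begin{hypothesis}[Occupation of order $\theta$]\label{Hocc}
There are $\theta>0$ and $C_{\rm occ}<\infty$ such that
$\sup_P\E^P\Occ(r)\le C_{\rm occ}r^\theta$ for $0<r\le1$.
\end{hypothesis}

\begin{hypothesis}[Regular control and normal nondegeneracy]\label{Hell}
The control has a representative with absolutely continuous paths, and
$\sup_P\E^P\int_0^T|\dot\alpha_t|^2dt<\infty$. There is $c_*>0$ such that
$\sigma_t=\sigma(t,X_{t-},\mu_{t-},\alpha_t)$ satisfies
$(\sigma_ta_t^P\sigma_t^\top)_{kk}\ge c_*$, $dt\otimes P$-a.e., for all $k$ and
$P$.
\end{hypothesis}

\begin{theorem}[Linear occupation]\label{thm:occ}
Under Assumption~\ref{Hell}, $\|\Occ(r)\|_{L^2(P)}\le Cr$ for all $r>0$ and
$P\in\Pcal$. In particular, Assumption~\ref{Hocc} holds with $\theta=1$.
\end{theorem}

\begin{proof}
We use the continuous representative of $\alpha$, which does not change
$\Occ(r)$. Fix $k$ and let $S=X^k+h_k(\alpha)$. The process $h_k(\alpha)$ is
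continuous, with variation at most $C\int_0^T|\dot\alpha_t|dt$. So $S$ is a
semimartingale with
$d[S]_t^c=(\sigma_ta_t^P\sigma_t^\top)_{kk}\,dt\ge c_*\,dt$. This variation
bound, \eqref{eq:doob}, and Theorem~\ref{thm:F} also give
\begin{equation}
\Bigl\|\int_0^TH_t\,dS_t\Bigr\|_{L^2(P)}\le C
\qquad\text{for every predictable }H\text{ with }|H|\le1.
\label{eq:integrator}
\end{equation}
The convex function $\psi(x)=\sqrt{x^2+r^2}$ has $|\psi'|\le1$, and
$\psi''\ge1/(3r)$ on $[-r,r]$. It\^o's formula
\cite[Chapter~II, Theorem~32]{Protter} reads
\begin{align*}
\psi(S_T)-\psi(S_0)={}&\int_0^T\psi'(S_{t-})\,dS_t
+\frac12\int_0^T\psi''(S_{t-})\,d[S]_t^c\\
&+\sum_{0<t\le T}
\bigl\{\psi(S_t)-\psi(S_{t-})-\psi'(S_{t-})(S_t-S_{t-})\bigr\}.
\end{align*}
The sum is nonnegative by convexity. Therefore, almost surely,
\[
\frac{c_*}{6r}\int_0^T\one_{\{|S_{t-}|\le r\}}dt
\le|S_T-S_0|+\Bigl|\int_0^T\psi'(S_{t-})\,dS_t\Bigr|.
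\]
Both terms on the right are bounded in $L^2(P)$ by \eqref{eq:integrator}, with
$H=1$ and $H=\psi'(S_-)$. Summing over $k$ proves the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}[Yosida rate --- ALA prototype]\label{thm:main}
Let Assumptions~\ref{HF}--\ref{HD} hold, and let $0<\lambda\le1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item Under Assumption~\ref{Hocc},
\[
\errA(\lambda)+\errB(\lambda)\le C\lambda^{\min\{2,\theta\}}.
\]
In particular, \eqref{eq:target} holds for every $\delta>0$.
\item Under Assumption~\ref{Hell}, part \textup{(a)} applies with $\theta=1$,
and moreover $\errB(\lambda)\le C\lambda^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\Occ(r)\le T$, the bound in Assumption~\ref{Hocc} extends to all
$r>0$, with constant $\max\{C_{\rm occ},T\}$. Square \eqref{eq:pointwise},
integrate, and use \eqref{eq:data}:
\[
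\errA(\lambda)\le C\lambda^2+C\sup_P\E^P\Occ(\ell\lambda)
\le C(\lambda^2+\lambda^\theta).
\]
The second inequality in \eqref{eq:transfer} carries this bound over to $\errB$.

(b) Theorem~\ref{thm:occ} gives $\theta=1$. Inserting \eqref{eq:pointwise} in
the first inequality of \eqref{eq:transfer}, we also obtain
\[
\errB(\lambda)\le C\lambda^2+C\sup_P\E^P\bigl[\Occ(\ell\lambda)^2\bigr]
\le C\lambda^2.\qedhere
\]
\end{proof}

\begin{remark}[Necessity of the occupation condition]\label{rem:converse}
Suppose that $2\varepsilon:=\kappa_+-C_c>0$ and that $\Occ(0)=0$ almost surely
under every model. Then $Q(\mu)\supset[-2\varepsilon,2\varepsilon]^d$. If
$0<|s_k|\le\varepsilon\lambda$, we have
$|p_k^\lambda|=|s_k|/\lambda\le\varepsilon$ and $|p_k^0|\ge2\varepsilon$, so
$|p^\lambda-p^0|\ge\varepsilon$. By \eqref{eq:identity} and \eqref{eq:data},
\[
\varepsilon^2\sup_P\E^P\Occ(\varepsilon\lambda)
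\le C\bigl(\errA(\lambda)+\lambda^2\bigr),\qquad 0<\lambda\le1.
\]
In this situation, and for $\theta\le2$, Assumption~\ref{Hocc} is therefore
equivalent to the bound $\errA(\lambda)\le C\lambda^\theta$ on $(0,1]$.
\end{remark}

\section{Conclusion}

The rate \eqref{eq:target} of \cite{Source} follows, with a better exponent and
without the moment of order $2+\delta$, from two observations. The ALA
regularization is a projection onto a box, so its error is explicit. The
generator of the backward equation is the fixed point of a contraction, so the
solution is a Lipschitz function of the cumulative source. Under normal
nondegeneracy, one convexity inequality supplies the occupation bound.

The first observation is specific to the prototype. The second holds for every
source $\K\in\Stwo$. For any other operator covered by Assumption~\ref{HD},
\eqref{eq:transfer} thus reduces the backward rate to an estimate along the
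forward state.

\end{document}
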